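\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{asn}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{lem}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fc}{\mathsf{F}}
\newcommand{\Ft}{\mathsf{P}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Local Projection Inference Needs \\ Only One Correct Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Local projections are popular in part because they seem to spare the researcher a model of the economy. Yet their known robustness to persistent data rests on a vector autoregression that is exactly or nearly correct. We show that without such a model the conventional procedure can fail completely, even when the shock is observed and i.i.d. We then construct a modified local projection that requires only the equation for the impulse variable to be correctly specified. The outcome must respond linearly to the shock up to the horizon of interest. Apart from a weak growth condition, its dynamics are unrestricted: there may be any number of unit roots, long memory, breaks, and omitted variables. The confidence interval uses normal critical values and has asymptotically exact coverage, uniformly over these processes and over horizons up to the sample size divided by a power of its logarithm. If the shock has constant variance and does not explain the entire forecast error, the interval is asymptotically never longer than the conventional one.
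\end{abstract}

\noindent\emph{Keywords:} impulse response, local projection, misspecification, persistence, uniform inference.

\section{Introduction}

A confidence interval for a macroeconomic impulse response must cope with persistent data and with a dynamic model that is probably wrong. Local projections \citep{J05} are recommended on both counts. \citet{MOPM} prove that lag-augmented local projection (LP) inference is uniformly valid over a class of vector autoregressions (VARs) with possible unit roots, including at long horizons. \citet{MOPMQW} prove that, with stationary data, it survives misspecification that shrinks with the sample size. \citet{GWX} allow for unit roots and shrinking misspecification together.

All these results keep the outcome close to an autoregression in the control variables. Applied researchers can seldom defend that much. What they do defend is a single equation, such as a policy rule or the claim that a measured shock is unpredictable. This paper asks whether that one equation suffices for inference when the persistence of everything else is unknown.

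For the conventional procedure the answer is no. We give an example with an observed Gaussian shock and a growing number of lags in which the LP estimator converges to one half of the true response, while its standard error converges to zero.

Our main result is that the answer is yes for a modified procedure. We assume that the impulse variable is a linear function of the controls plus an independent shock, and that the outcome responds linearly to this shock over $h$ periods. The remainder of the outcome may be \emph{any} function of older shocks and of other driving forces, and the controls may follow any law of motion. We impose no stationarity, mixing, or summability condition, before or after differencing. The only regularity condition on the data says that sample second moments do not grow too fast. For polynomially growing data, our interval has asymptotically exact coverage uniformly over all these processes and all horizons $h\le T/(\log T)^{33}$.

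Coverage alone could be bought with a wide interval. We prove, however, that when the shock has constant variance our standard error is asymptotically no larger than the conventional LP standard error computed from the same data. This holds whether or not the conventional interval is valid, provided the shock does not explain the entire forecast error. If the VAR happens to be correct, our estimator has the same first-order representation as lag-augmented LP. To first order, then, a model for the outcome can be discarded at no cost relative to LP.

The procedure does have drawbacks. It is a recursion instead of a single regression, and it includes a randomized term, which vanishes asymptotically under correct specification. Our tuning constants are chosen to make the proofs short, and we make no claim about performance in small samples.

\paragraph{Related Literature.}
Uniform inference in finite-order autoregressions is studied by \citet{M12}, \citet{IK20}, \citet{MOPM}, \citet{HD23}, and \citet{DW24}. \citet{X26} extends the uniform theory of LP to autoregressions of infinite order with martingale difference shocks. Each of these papers models all the variables in the system. Our assumptions on the shock of interest are stronger than those of \citet{X26}, and unlike \citet{MOPMQW} we need the impulse equation to hold exactly. In exchange, the outcome equation may be misspecified by any amount.

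The literature on time series experiments also relies on the assignment mechanism \citep{BS19}. The central limit theorems of \citet{LR23} and \citet{LD25} use a known assignment rule and carryover effects that die out. We estimate the rule, from possibly non-stationary controls, and effects need not die out.

Most ingredients of our procedure have precedents. Recursive residuals are due to \citet{BDE75} and bounded scores to \citet{H64}. \citet{LS83} obtain uniform normality by stopping at a fixed level of information. Variance-stabilizing weights are used by \citet{SS99}, \citet{LV16}, \citet{HHZWA21}, and, under misspecification, \citet{LDR25}. Our feedback step is related to online debiasing \citep{DMST18} and to defensive forecasting \citep{VTS05}. Rearranging multi-step scores into a martingale follows \citet{H92} and \citet{X26}, and completing a martingale with independent noise is a familiar proof device \citep{B82}. \citet{LKW23} treat a partially linear model with adaptive data, which resembles our case $h=0$, assuming a consistent estimate of the outcome regression. We assume no consistent estimate of either that regression or its error variance. To our knowledge, neither the coverage result nor the bound on length has been obtained before.

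\paragraph{Outline.}
Section \ref{sec:over} presents the counterexample and explains the remedy. Section \ref{sec:gen} defines the procedure and states the main results. Section \ref{sec:conc} concludes. The appendices contain all proofs.

\section{Overview of the Results}\label{sec:over}

We begin with the simplest case. The horizon is zero, the shock $z_t$ is observed and i.i.d.\ with mean zero and variance one, and $y_t=\beta z_t+w_t$, where $w_t$ is determined before $z_t$ is drawn.

\subsection{What Goes Wrong Without a Model}

Let $r_t$ be the part of $w_t$ that the controls fail to predict. The LP score $\sum_t z_tr_t$ is approximately normal if $\sum_t r_t^2$ is approximately non-random. In a VAR, the lags remove every persistent component from $r_t$, and this condition holds. Otherwise some persistence may remain. Moreover, the fitted coefficients on the controls then depend on the shocks strongly enough to cause bias.

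\begin{prop}\label{prop:fail}
Let $p=p_T\to\infty$ with $p\le T^{1/4}$. There are processes $y_t=\mu_t+\sum_{\ell=0}^{t-1}\beta_\ell z_{t-\ell}$, with non-random $\mu_t$, i.i.d.\ standard normal $z_t$, and $\beta_0=1$, for which the following holds. In the regression of $y_t$ on $z_t$, a constant, and $p$ lags of $(y_t,z_t)$, the coefficient on $z_t$ converges in probability to $1/2$, and its Eicker-Huber-White standard error converges in probability to zero.
\end{prop}
\begin{proof} See Appendix \ref{app:fail}. \end{proof}

The example is deliberately extreme. A seasonal pattern uses up the lags, and the persistence that remains produces a bias of the type found by \citet{N81}. Since $p$ may grow arbitrarily slowly, coverage can also be arbitrarily poor at large fixed lag lengths.

\subsection{The Remedy}

The following discussion is informal.

\paragraph{Real-Time Residuals.}
We estimate the coefficients on the controls from past data only. The score is then a martingale whatever $w_t$ may be. Little is lost, because the squared real-time forecast errors add up to roughly the least squares residual sum of squares in \emph{every} sample, once a few dates with high leverage are dropped.

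\paragraph{Volatility Weights.}
Next we divide $r_t$ by $\sigma_t$, where $\sigma_{t+1}^2=(1-\lambda)\sigma_t^2+\lambda r_t^2$. Taking logarithms and summing, or summing directly, gives
\[
\sum_t \frac{r_t^2}{\sigma_t^2}\approx T+\frac1\lambda\log\frac{\sigma_T^2}{\sigma_1^2},
\qquad
\sum_t\sigma_t^2\lesssim\sum_t r_t^2 .
\]
The first relation says that the weighted score has quadratic variation close to $T$, unless volatility changes by an exponentially large factor. The second, with H\"older's inequality, says that the standard error $\sqrt T/\sum_t\sigma_t^{-1}$ is at most about $(\sum_tr_t^2)^{1/2}/T$, the usual one. Neither relation requires $\sigma_t$ to estimate anything. Truncation takes care of sudden jumps.

\paragraph{Feedback.}
Two complications arise in general. If the shock is a regression residual, its estimation error is harmless only when the weighted forecast errors are nearly orthogonal to the controls. And if $h>0$, misspecification makes the scores serially correlated. We remove both problems by subtracting from each weighted error a large multiple of its own real-time forecast. This step enforces the required orthogonality without increasing the sum of squares.

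\section{General Theory}\label{sec:gen}

\subsection{Model and Inference Procedure}

We observe an outcome $y_t$, an impulse variable $x_t$, and controls $X_t\in\mathbb R^d$ for $t=1,\dots,T$. The controls would typically be a constant, lags of the data, and any variables ordered before $x_t$. Fix a horizon $h\ge0$ and write $n=T-h$ and $H=h+1$. Let $(\G_t)_{t\ge0}$ be a filtration and $\kappa\geq1$ a constant.

\begin{asn}\label{asn:x}
$x_t=\pi'X_t+z_t$ for a non-random $\pi$, where $X_t$ is $\G_{t-1}$-measurable. The shock $z_t$ is $\G_t$-measurable and independent of $\G_{t-1}$, with $Ez_t=0$, $v_t\equiv Ez_t^2\ge1/\kappa$, and $Ez_t^4\le\kappa$.
\end{asn}

\begin{asn}\label{asn:y}
$y_{t+h}=\sum_{j=0}^h\theta_jz_{t+j}+w_t$ for a non-random $\theta=(\theta_0,\dots,\theta_h)'$, where $w_t$ is $\G_{t-1}$-measurable.
\end{asn}

The parameter of interest is $\beta\equiv\theta_0$, the response at horizon $h$. One should think of $\G_0$ as containing the entire paths of all other driving forces, and of $\G_t$ as adding $z_1,\dots,z_t$. Any linear model $y_t=\mu_t+\sum_{\ell<t}\beta_\ell z_{t-\ell}$ in which the process $\{\mu_t\}$ is independent of $\{z_t\}$ then satisfies Assumption \ref{asn:y} at every horizon, with $\theta_j=\beta_{h-j}$. An observed shock is the case $\pi=0$. A recursively identified VAR with independent shocks satisfies both assumptions, whatever its roots.

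\paragraph{Real-Time Regressions.}
Let $\Gamma_t=\sum_{s\le t}X_sX_s'$. For any sequence $a$, let $R_t(a)$ be the residual sum of squares from regressing $a_s$ on $X_s$ over $s\le t$. Write $y^+_t=y_{t+h}$ and $R_t=R_t(y^+)$. The real-time forecast of $a_t$ and its leverage are
\[
\Fc_ta=X_t'\Gamma_{t-H}^{-1}\sum_{s\le t-H}X_sa_s,\qquad \ell_t=X_t'\Gamma_{t-H}^{-1}X_t ,
\]
with $\ell_t=\infty$ if $\Gamma_{t-H}$ is singular. The procedure has one tuning parameter $\ep=\ep_T\to0$. Set
\[
m=\lceil\ep n\rceil,\qquad \lambda=\frac1{\ep^3n},\qquad K=\ep^{-4},\qquad \chi(s)=K\tanh(s/K),\qquad \hat v=\frac{R_m(x)}{m}.
\]
Let $J_t=\one\{m+H\le t\le n,\ \ell_t\le\ep^{10}/H\}$, and define the real-time residuals
\[
Y_t=J_t(y_{t+h}-\Fc_ty^+),\qquad \hat z_t=J_t(x_t-\Fc_tx).
\]

\paragraph{The Recursion.}
For $t\le4m$ and $t>n$ set $A_t=e_t=\psi_t=\phi_t=0$. For $t=4m+1,\dots,n$, carry out the following steps. Ratios with a zero denominator, and terms multiplied by a zero indicator, are set to zero.
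\begin{enumerate}
\item Set $A_t=J_t\one\{Q_s<n\hat v\text{ for all }s\le t-H\}$, where $Q_s=\sum_{i\le s}\hat z_i^2\phi_i(\phi_i+2q_i)$. Thus we stop once the accumulated score variance reaches $n\hat v$.
\item Compute pilot estimates and a residual:
\[
\hat\theta_{j,t}=\frac{\sum_{s\le t-H}\hat z_{s+j}Y_s}{\sum_{s\le t-H}J_s\hat z_{s+j}^2}\quad(0\le j\le h),\qquad e_t=A_t(Y_t-\hat\theta_{0,t}\hat z_t).
\]
\item Scale and truncate the residual:
\[
\sigma_t^2=\frac{\ep R_{t-H}}n+\lambda\sum_{4m<s\le t-H}(1-\lambda)^{t-H-s}\sigma_s^2\psi_s^2,\qquad\psi_t=\chi(e_t/\sigma_t).
\]
\item Apply feedback. With $q_t=\sum_{j=1}^hA_{t-j}\hat\theta_{j,t-j}\hat z_{t-j}/\sigma_{t-j}$ and $B_t=\sum_{s\le t}q_s\phi_s$, set
\[
\phi_t=\psi_t-\ep^{-2}A_t\left(\Fc_t\phi+q_tB_{t-H}/n\right).
\]
\end{enumerate}

\paragraph{Estimator and Confidence Interval.}
Let $\hat u_t$ be the residual from regressing $x_t$ on $X_t$ over $t\le n$. Let $\zeta$ be an independent standard normal draw, and put $D=\sum_tA_t\hat z_t^2/\sigma_t$. Define
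\begin{equation}\label{eq:est}
\hat\beta=\frac1D\left\{\sum_t\frac{A_t\hat z_t^2}{\sigma_t}\hat\theta_{0,t}+\sum_t\hat u_t\phi_t+\zeta\sqrt{(n\hat v-Q_n)_+}\right\},\qquad \hat s=\frac{\sqrt{n\hat v}}D .
\end{equation}
The confidence interval is $\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,\hat s$.

\subsection{Growth Condition}

For each $T$, let $\mathcal P_T$ be a collection of triples consisting of a data generating process, a set of controls, and a horizon.

\begin{asn}\label{asn:g}
For each member of $\mathcal P_T$ we have $d\le1/\ep$, and there is a non-random positive definite matrix $V$, which may depend on the member, such that
\[
V\preceq\Gamma_m,\qquad\det\Gamma_n\le e^{1/\ep}\det V,\qquad0<R_n\le e^{1/\ep}R_m
\]
with probability tending to one uniformly over $\mathcal P_T$.
\end{asn}

No normalized moment matrix is required to converge, or even to be tight. Appendix \ref{app:g} shows that the assumption holds if the data have polynomially bounded second moments and conditional densities and $\ep d^2\log T\to0$. Subject to the density bound, this covers all non-explosive VARMA models with bounded order and coefficients, integration of any fixed order at any frequency, fractional processes, polynomial trends, and any number of breaks.

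\subsection{Main Results}

\begin{prop}[Coverage]\label{prop:cov}
Let the members of $\mathcal P_T$ satisfy Assumptions \ref{asn:x}--\ref{asn:g} with a common $\kappa$, and let their horizons satisfy $h\le\bar h_T$. If $\ep\to0$ and $\bar h_T+1=o(\ep^{16}T)$, then
\[
\sup_{\mathcal P_T}\ \sup_{s\in\mathbb R}\left|P\left(\frac{\hat\beta-\beta}{\hat s}\le s\right)-\Phi(s)\right|\to0 .
\]
\end{prop}
\begin{proof} See Appendix \ref{app:cov}. \end{proof}

To compare lengths, let $R^{\LP}$ be the residual sum of squares in the conventional regression of $y_{t+h}$ on $(x_t,X_t)$. Let $\hat s_{\LP}^2=R^{\LP}/(n\sum_t\hat u_t^2)$ be its squared homoskedastic standard error, and let $\hat\varrho^2=1-R^{\LP}/R_n$ be the partial $R^2$ of $x_t$.

\begin{prop}[Length]\label{prop:len}
Add to the conditions of Proposition \ref{prop:cov} that $v_t=v$ for all $t$. The following statements hold uniformly.
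\begin{enumerate}[i)]
\item $\hat s^2\le\{R^{\LP}+o_p(R_n)\}/(n^2v)$. Hence
\[
\frac{\hat s^2}{\hat s_{\LP}^2}\le1+\frac{o_p(1)}{1-\hat\varrho^2}.
\]
\item Suppose also that, for some non-random $\gamma$, the error $e_t^\circ=y_{t+h}-\beta x_t-\gamma'X_t$ is independent of $\{X_s,x_s,y_{s-1}:s\le t\}$, with mean zero, variance $\omega^2>0$, and fourth moment at most $\kappa\omega^4$. Suppose that $\beta^2\le\kappa\omega^2$. Then $Q_n/(n\hat v)\to_p1$, $\hat s^2=\{1+o_p(1)\}\omega^2/(nv)$, and
\[
\hat\beta-\beta=\frac1{nv}\sum_{t=1}^nz_te_t^\circ+o_p(\omega/\sqrt n).
\]
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{app:len}. \end{proof}

Part (ii) describes a correctly specified VAR with independent shocks. The representation is the one that \citet{MOPM} derive for lag-augmented LP.

\paragraph{Remarks.}
\begin{enumerate}
\item In the setting of Appendix \ref{app:g} with $d$ fixed, the choice $\ep=(\log T)^{-2}$ permits all horizons $h\le T/(\log T)^{33}$. For horizons $h\le T^a$ with $a<1$, the choice $\ep=T^{-(1-a)/17}$ also lets the number of controls grow as a small power of $T$. Within their VAR class, \citet{MOPM} reach all $h=o(T)$, and $h\propto T$ under stationarity. We do not claim that range.

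\item The term involving $\zeta$ in \eqref{eq:est} fills any unused part of the variance $n\hat v$. It is negligible in the setting of Proposition \ref{prop:len}(ii). If it is omitted, asymptotic coverage is still at least $1-2\alpha$ over the whole class, because $\zeta$ has the same sign as the rest of the estimation error with probability one half.

\item Proposition \ref{prop:cov} lets the distribution of $z_t$ change over time, and it puts no separate restriction on the volatility of other shocks. It does exclude GARCH effects in $z_t$ itself.

\item Long horizons are the main technical obstacle. In a correct VAR the LP residual depends only on future shocks, so \citet{MOPM} can obtain a martingale by reversing time. Our $\psi_t$ is a nonlinear function of both past and future shocks, and $\sum_tz_t\psi_t$ is a martingale in neither direction. The usual bound for overlapping sums loses a factor $H$ in the variance. Lemma \ref{lem:two} avoids this loss while leaving the dependence on the past unrestricted.
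\end{enumerate}

\section{Conclusion and Directions for Future Research}\label{sec:conc}

Lag augmentation protects against persistence only to the extent that the lags describe the economy. Valid inference at the usual LP precision does not require such a description. A correct equation for the impulse variable and a linear response over the horizon of interest are enough.

Three questions remain. The first is how to tune the procedure in samples of a few hundred observations, where our exponents should not be taken literally. The second is whether the randomized term can be removed while keeping both exact coverage and the bound on length. The third is what can be achieved at horizons proportional to the sample size.

\appendix

\section{Proof of Proposition \ref{prop:cov}}\label{app:cov}

\paragraph{Notation.}
It suffices to argue along an arbitrary sequence of members of $\mathcal P_T$. We use throughout that $1/n\le H/n=o(\ep^{16})$. Constants $C$ depend only on $\kappa$, and ``w.p.a.1'' means with probability approaching one. Sequences are treated as vectors, with inner product $a'b$, Euclidean norm $\|a\|$, and $\|a\|_z^2=\sum_t(1+z_t^2)a_t^2$. We write $\Pi_ta$ for the vector of fitted values from regressing $a_s$ on $X_s$ over $s\le t$, and $\Ft_ta$ for its last entry. A sequence is \emph{predictable} if its term at $t$ is $\G_{t-1}$-measurable.

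Two standard devices recur.
\begin{itemize}
\item[(L)] Suppose the expectation of a nonnegative quantity is bounded by $CE\sum_ta_t$, with $a_t\ge0$ predictable, and the bound persists when the terms at $t$ are multiplied by predictable indicators. Then a non-random $O_p$ or $o_p$ rate for $\sum_ta_t$ is also a rate for that quantity. To see this, insert $\one\{\sum_{s\le t}a_s\le M\}$ and use Markov's inequality.
\item[(H)] If $U_t$ is $\G_{t+h}$-measurable and $E[U_t\mid\G_{t-1}]=0$, then $E(\sum_tU_t)^2\le2H\sum_tEU_t^2$.
\end{itemize}

Let $\nu_t=J_t\Fc_tz$, so that $\hat z_t=J_tz_t-\nu_t$, and let $\xi_t=\sum_{j=1}^h\theta_jz_{t+j}$. Then $e_t/\sigma_t=u_t+\eta_t+\delta_tz_t$, where
\[
u_t=A_t\frac{w_t-\Fc_ty^++\hat\theta_{0,t}\nu_t}{\sigma_t},\qquad\eta_t=A_t\frac{\xi_t}{\sigma_t},\qquad\delta_t=A_t\frac{\beta-\hat\theta_{0,t}}{\sigma_t}.
\]
For $t\le T$ define
\[
c_t=\psi_t-\phi_t,\qquad\bar\phi_t=\chi(u_t)-c_t,\qquad q_t^\circ=\sum_{j=1}^h\frac{A_{t-j}\theta_jz_{t-j}}{\sigma_{t-j}},\qquad k_t=\bar\phi_t+q_t^\circ .
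\]
By induction $\psi_t$ and $\phi_t$ are $\G_{t+h}$-measurable, and $J,A,\sigma,\hat\theta_j,\nu,u,\delta,c,q,q^\circ,k$ are predictable.

The event in Lemma \ref{lem:pilot}(i) belongs to $\G_{4m}$ and holds w.p.a.1. In the proofs we may therefore set $A_t\equiv0$ outside it. Since $\sigma_t^2\ge\ep R_{3m}/n$, we then have $A_t\|\theta\|/\sigma_t\le C/\ep$. The inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:mom}
E[\eta_t^4\mid\G_{t-1}]\le C\ep^{-4},\qquad E(q_t^\circ)^4\le C\ep^{-4}.
\end{equation}

\paragraph{Proof.}
By \eqref{eq:est} and Lemma \ref{lem:mart},
\[
\frac{\hat\beta-\beta}{\hat s}=\frac{\sum_{4m<t\le T}z_tk_t}{\sqrt{n\hat v}}+\zeta\left(1-\frac{Q_n}{n\hat v}\right)_+^{1/2}+o_p(1).
\]
Here $\hat v$ is $\G_m$-measurable and exceeds $1/(2\kappa)$ w.p.a.1, by Lemma \ref{lem:ls}(iii). Also $D>0$ w.p.a.1, by Lemma \ref{lem:var}(iv). Write $\zeta=T^{-1/2}\sum_{i\le T}\zeta_i$ with independent standard normal $\zeta_i$. The two leading terms form a martingale array, with the $\zeta_i$ placed last. By Lemma \ref{lem:var}(ii)--(iii), its conditional variances sum to
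\[
\frac{Q_n}{n\hat v}+\left(1-\frac{Q_n}{n\hat v}\right)_++o_p(1)=1+o_p(1).
\]
By Lemma \ref{lem:var}(i), its conditional fourth moments sum to $o_p(1)$. Stop the array just before the conditional variances sum to more than 2, which makes it square integrable. The martingale central limit theorem \citep[Corollary 3.1]{HH80} now gives the limit $N(0,1)$. \qed

\medskip
Each of the following lemmas relies only on later ones.

\begin{lem}[Variance]\label{lem:var}
\leavevmode
\begin{enumerate}[i)]
\item $\sum_tk_t^4=o_p(n^2)$.
\item $Q_n=\sum_tv_t\phi_t(\phi_t+2q_t)+o_p(n)=\sum_tv_tk_t^2+o_p(n)$.
\item $Q_n\le n\hat v+o_p(n)$. On the event that some $Q_t\ge n\hat v$, also $Q_n\ge n\hat v-o_p(n)$.
\item $D>0$ w.p.a.1. If $v_t=v$ for all $t$, then $\sum_tA_t=n-o_p(n)$ and $\sum_tA_t\hat z_t^2=nv+o_p(n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Define the predictable sequences
\[
a_t=K+\ep^{-3}|q_t^\circ|+\ep^{-2}A_t|\Fc_t\phi|,\qquad\tilde a_t=\ep^{-3}|q_t-q_t^\circ|.
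\]
Lemmas \ref{lem:bal} and \ref{lem:pilot} and \eqref{eq:mom} give $\max_t|B_t|\le\|q\|\|\phi\|=O_p(n/\ep)$. Hence $|\phi_t|+|q_t|+|k_t|\le O_p(1)(a_t+\tilde a_t)$, with a factor that does not depend on $t$. We have $(\Fc_t\phi)^2\le\ell_t\|\phi\|^2$, and $\sum_tJ_t\ell_t^2\le4\ep^9/H$ by Lemma \ref{lem:ls}(ii). Therefore
\[
H\sum_ta_t^4=O_p(Hn\ep^{-16}+\ep n^2)=o_p(n^2),\qquad\|\tilde a\|^2=O_p(H\ep^{-12})=o_p(n).
\]
This proves (i). Simultaneously for all sets $I$ of $H$ consecutive dates, (L) gives
\[
\sum_{t\in I}(1+z_t^2)(a_t^2+\tilde a_t^2)\le\Big\{H\sum_t(1+z_t^2)^2a_t^4\Big\}^{1/2}+\|\tilde a\|_z^2=o_p(n).
\]
As $\max_t|\nu_t|=o_p(1)$, the sequence $Q_t$ moves by $o_p(n)$ over any $H$ dates, uniformly. If it first reaches $n\hat v$ at date $\tau$, then $\phi_t=0$ for $t\ge\tau+H$. This proves (iii).

For (ii), the sequences $\phi,\bar\phi,\eta,q,q^\circ,k$ all have $\|\cdot\|_z$ norm $O_p(\sqrt n/\ep)$. This follows from \eqref{eq:mom}, (L), and Lemmas \ref{lem:mart}, \ref{lem:bal}, and \ref{lem:pilot}. Since $\max_t|\nu_t|=O_p(\ep^{9/2})$, replacing $\hat z_t^2$ by $z_t^2$ changes $Q_n$ by $o_p(n)$. Now let $g_t$ be either $z_t^2$ or $v_t$. We have $\|\phi-\bar\phi-\eta\|_z+\|q-q^\circ\|_z=O_p(\ep^2\sqrt n)$, so
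\[
\sum_tg_t\phi_t(\phi_t+2q_t)=\sum_tg_t\left\{k_t^2+2\eta_tk_t+\eta_t^2-(q_t^\circ)^2\right\}+o_p(n).
\]
By (i) and (L), $\sum_t(g_t-v_t)k_t^2=o_p(n)$. By (H), (L), and \eqref{eq:mom}, $\sum_tg_t\eta_tk_t=O_p(\ep^{-2}\sqrt{Hn})=o_p(n)$. Finally, the variables
\[
g_t\eta_t^2-v_t\sum_{j=1}^h\frac{A_t\theta_j^2v_{t+j}}{\sigma_t^2}\qquad\text{and}\qquad g_t(q_t^\circ)^2-v_t\sum_{j=1}^h\frac{A_{t-j}\theta_j^2v_{t-j}}{\sigma_{t-j}^2}
\]
have mean zero given $\G_{t-1}$ and $\G_{t-H}$, respectively, and second moments at most $C\ep^{-4}$. By (H) each sums to $o_p(n)$. The two centering terms have the same sum over $t$, which proves (ii).

For (iv), set $\tau=n$ if $Q_t$ never reaches $n\hat v$. If it does, then (ii), (iii), and Lemmas \ref{lem:bal} and \ref{lem:vol} imply
\[
n\hat v-o_p(n)\le\kappa\|\phi\|(\|\phi\|+2\|q\|),\qquad \|\phi\|\le\{1+o_p(1)\}\|\psi\|,\qquad \|\psi\|^2\le K^2\sum_tA_t .
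\]
Since $\|\phi\|+\|q\|=O_p(\sqrt n/\ep)$, this forces $\sum_tA_t\ge\ep^{11}n$ w.p.a.1. If it does not, the same bound follows from Lemma \ref{lem:ls}(ii). We have $\sum_tA_t(z_t^2-v_t)=O_p(\sqrt n)$ in general, and the same martingale stopped after $\lceil\ep^{11}n\rceil$ active dates is $o_p(\ep^{11}n)$. As $\|\nu\|^2=o_p(\ep^{11}n)$, we get $D>0$ w.p.a.1. If $v_t=v$ and the threshold is reached, the same lemmas give
\[
nv-o_p(n)\le v\|\phi\|^2+2vB_n\le v\|\psi\|^2+o_p(n)\le v(\tau+H)+o_p(n).
\]
So $\tau=n-o_p(n)$ in either case. Since $A_t=J_t$ for $4m<t\le\tau$, Lemma \ref{lem:ls} completes the proof.
\end{proof}

\begin{lem}[Martingale approximation]\label{lem:mart}
$\|\phi-\bar\phi-\eta\|_z=O_p(\ep^2\sqrt n)$, and
\[
\hat u'\phi-\sum_t\delta_t\hat z_t^2=z'\bar\phi+z'\eta+o_p(\sqrt n)=z'k+o_p(\sqrt n).
\]
\end{lem}
\begin{proof}
We have $0\le1-\chi'=\chi^2/K^2\le|\chi|/K$ and $|\chi''|\le1/K$. Hence
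\begin{equation}\label{eq:chi}
|\chi(a+s)-\chi(a)-s|\le|s|\,(|\chi(a)|+|s|)/K.
\end{equation}
By Lemmas \ref{lem:vol} and \ref{lem:pilot} and (L), $\|\psi\|=O_p(\sqrt n)$ and $\sum_t\delta_t^2(1+z_t^4)=O_p(\ep^{-6})$. Apply \eqref{eq:chi} with $a=e_t/\sigma_t$ and $s=-\delta_tz_t$:
\[
\Big|z'\psi-\sum_tz_t\chi(u_t+\eta_t)-\sum_t\delta_tz_t^2\Big|\le\frac1K\sum_t\left(|\delta_t|z_t^2|\psi_t|+\delta_t^2|z_t|^3\right)=O_p(\ep\sqrt n+\ep^{-2}).
\]
Moreover, $\sum_t\delta_t(z_t^2-\hat z_t^2)=\sum_t\delta_t(2z_t\nu_t-\nu_t^2)=O_p(\ep^{-5})=o_p(\sqrt n)$.

Let $f_t=\chi(u_t+\eta_t)-\chi(u_t)-\eta_t$. Since $\chi$ is 1-Lipschitz, $\sum_t\chi(u_t)^2=O_p(n/\ep^2)$. By \eqref{eq:chi} and \eqref{eq:mom},
\[
\sum_tE[f_t^2\mid\G_{t-1}]\le CK^{-2}\sum_t\left\{\ep^{-2}\chi(u_t)^2+\ep^{-4}\right\}=O_p(\ep^4n).
\]
In the notation of Lemma \ref{lem:two}, the bound on $\chi''$ gives
\[
\sum_{i\ne j}E[(\Delta_i\Delta_jf_t)^2\mid\G_{t-1}]\le CK^{-2}A_t\|\theta\|^4/\sigma_t^4\le C\ep^4.
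\]
That lemma and (L) yield $z'f=O_p(\ep^2\sqrt n)$. Also $\|f\|_z=O_p(\ep^2\sqrt n)$, because $z_t$ is independent of $f_t$. Since $|\phi_t-\bar\phi_t-\eta_t|\le|f_t|+|\delta_tz_t|$, the first claim follows.

Collecting terms, $z'\phi-\sum_t\delta_t\hat z_t^2=z'\bar\phi+z'\eta+o_p(\sqrt n)$. Changing the order of summation gives $z'\eta=z'q^\circ$. Finally, $|\hat u'\phi-z'\phi|\le\|\Pi_nz\|\|\Pi_n\phi\|=O_p(\sqrt{\ep n})$ by Lemmas \ref{lem:bal} and \ref{lem:ls}.
\end{proof}

\begin{lem}[Feedback]\label{lem:bal}
$\|\phi\|\le\{1+o_p(1)\}\|\psi\|=O_p(\sqrt n)$, $\ \phi'c\ge-o_p(n)$, and
\[
\|\Pi_n\phi\|^2+B_n^2/n=O_p(\ep^2n).
\]
\end{lem}
\begin{proof}
Since $\|\Pi_t\phi\|^2=\sum_{s\le t}\phi_s^2-R_t(\phi)$, Lemma \ref{lem:ls}(i) gives
\[
\|\Pi_t\phi\|^2-\|\Pi_{t-1}\phi\|^2\le\phi_t^2-(\phi_t-\Ft_t\phi)^2\le2\phi_t\Ft_t\phi .
\]
Sum over $t$, and recall that $\phi_t=0$ unless $A_t=J_t=1$. The same lemma gives
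\[
\|\Pi_n\phi\|^2\le2\sum_t\phi_t\Fc_t\phi+2\ep^5\|\phi\|^2.
\]
Let $\bar q$ be the largest sum of $q_t^2$ over $H$ consecutive dates. From $B_t^2-B_{t-1}^2\le2q_t\phi_tB_t$ and $2|q_t\phi_tq_s\phi_s|\le q_t^2\phi_s^2+q_s^2\phi_t^2$, we get
\[
B_n^2\le2\sum_t\phi_tq_tB_{t-H}+2\bar q\|\phi\|^2.
\]
By \eqref{eq:mom} and Lemma \ref{lem:pilot}(iii), $\bar q\le2\{H\sum_t(q_t^\circ)^4\}^{1/2}+2\|q-q^\circ\|^2=o_p(\ep^6n)$. Adding the two bounds and using the definition of $c$,
\[
\frac{\|\Pi_n\phi\|^2+B_n^2/n}{2\ep^2}\le\phi'c+o_p(1)\|\phi\|^2=\phi'\psi-\{1-o_p(1)\}\|\phi\|^2.
\]
All the claims follow, since $\|\psi\|^2=O_p(n)$ by Lemma \ref{lem:vol}.
\end{proof}

\begin{lem}[Volatility]\label{lem:vol}
\leavevmode
\begin{enumerate}[i)]
\item $\|e\|^2$ and $\sum_{4m<t\le n}\sigma_t^2$ are both at most $R^{\LP}+o_p(R_n)$.
\item $\sum_{t\le N}\psi_t^2\le N+o_p(n)$, uniformly in $N\le n$.
\end{enumerate}
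\end{lem}
\begin{proof}
Since $|\sigma_t\psi_t|\le|e_t|$,
\begin{equation}\label{eq:sig}
\max_t\sigma_t^2\le\ep R_n/n+\lambda\|e\|^2,\qquad\sum_t\sigma_t^2\le\ep R_n+\|e\|^2.
\end{equation}
We have $e_t=A_t(Y_t-\beta\hat z_t)+\sigma_t\delta_t\hat z_t$. The last term has norm at most $O_p(\ep^{-3})\max_t\sigma_t=o_p(1)(\sqrt{R_n}+\|e\|)$. Lemma \ref{lem:pilot}(iv) and $R^{\LP}\le R_n$ now give (i).

By (i), \eqref{eq:sig}, and Assumption \ref{asn:g}, $\max_t\sigma_t^2/\min_t\sigma_t^2\le O_p(\ep^{-4})e^{1/\ep}\le e^{2/\ep}$ w.p.a.1. As $R_t$ is nondecreasing, for $t>4m+1$ we have
\[
\sigma_t^2\ge(1-\lambda)\sigma_{t-1}^2+\lambda\sigma_{t-H}^2\psi_{t-H}^2 .
\]
Thus $\rho_t\equiv\log[\sigma_t^2/\{(1-\lambda)\sigma_{t-1}^2\}]\ge0$, and $\sum_{t\le N}\rho_t\le2/\ep+N\lambda/(1-\lambda)\le C\ep^{-3}$. For $4m<s\le N-H$,
\[
\psi_s^2\le\frac{1-e^{-\rho_{s+H}}}\lambda\,\frac{\sigma_{s+H}^2}{\sigma_s^2}\le\frac{\rho_{s+H}}\lambda\exp(\rho_{s+1}+\dots+\rho_{s+H}).
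\]
The exponent exceeds $\ep$ for at most $CH\ep^{-4}$ dates $s$. For those dates, and for $s>N-H$, use $\psi_s^2\le K^2$. Then
\[
\sum_{s\le N}\psi_s^2\le e^\ep\left\{2\ep^2n+N/(1-\lambda)\right\}+CH\ep^{-12}=N+o(n).\qedhere
\]
\end{proof}

\begin{lem}[Pilot estimates]\label{lem:pilot}
\leavevmode
\begin{enumerate}[i)]
\item $R_{3m}\ge m\|\theta\|^2/(10\kappa)$ w.p.a.1.
\item $\|\delta\|^2=O_p(\ep^{-6})$.
\item $\|q-q^\circ\|_z^2=O_p(H\ep^{-6})$.
\item $\|Y-\beta\hat z\|^2\le R^{\LP}+o_p(R_n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $Y_s=J_s\tilde\xi_s+r_s$, where $\tilde\xi_s=\beta z_s+\xi_s$ and $r_s=J_s(w_s-\Fc_sy^+)$ is predictable. Below, $0\le j\le h$ and $3m\le N\le n$, and factors $O_p(\cdot)$ do not depend on $(j,N)$. By Lemma \ref{lem:ls}(i), $\sum_{s\le N}Y_s^2\le4R_N$. Hence
\[
\sum_{s\le N}r_s^2\le8R_N+O_p(1)\,n\|\theta\|^2 .
\]
The variable $V_0=R_m+n\|\theta\|^2$ is $\G_{m+h}$-measurable, and $r_s=0$ for $s\le m+h$. By Assumption \ref{asn:g}, the event that $V_0>0$ and $\log(1+\|r\|^2/V_0)\le2/\ep$ holds w.p.a.1. Apply Lemma \ref{lem:sn} with $b_t=J_tr_{t-j}$. On this one event,
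\begin{equation}\label{eq:U}
\Big(\sum_{s\le N}J_{s+j}z_{s+j}r_s\Big)^2\le O_p(1)\,\Xi_{j,N}\,(R_N+n\|\theta\|^2),\qquad E\,\Xi_{j,N}\le C/\ep .
\end{equation}
The same holds without the factor $J_{s+j}$.

\emph{Part (i).} By (H) and Lemma \ref{lem:ls}(ii), $\sum_{s\le3m}J_s\tilde\xi_s^2\ge m\|\theta\|^2/(2\kappa)$ w.p.a.1. By \eqref{eq:U} and Cauchy-Schwarz over $j$,
\[
\Big|\sum_{s\le3m}\tilde\xi_sr_s\Big|\le O_p\big(\sqrt{H/\ep}\big)\|\theta\|\,(R_{3m}+n\|\theta\|^2)^{1/2}=o_p(\ep)(R_{3m}+n\|\theta\|^2).
\]
Insert these bounds into $4R_{3m}\ge\sum_{s\le3m}(J_s\tilde\xi_s^2+2\tilde\xi_sr_s)$.

\emph{Part (ii).} For $N=t-H$ we have $\hat\theta_{j,t}-\theta_j=M_{j,N}/D_{j,N}$, where $D_{j,N}=\sum_{s\le N}J_s\hat z_{s+j}^2$ and
\begin{align*}
M_{j,N}&=\sum_{s\le N}J_{s+j}z_{s+j}r_s+W_{j,N}-\sum_{s\le N}\nu_{s+j}Y_s+\theta_j\sum_{s\le N}J_s\nu_{s+j}(2z_{s+j}-\nu_{s+j}),\\
W_{j,N}&=\sum_{s\le N}J_sJ_{s+j}z_{s+j}\sum_{i\ne j}\theta_iz_{s+i}.
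\end{align*}
Since $E\min(z_t^2,2\kappa^2)\ge1/(2\kappa)$, Lemma \ref{lem:ls} and Chebyshev's inequality show that w.p.a.1, for all $(j,N)$,
\[
D_{j,N}\ge\tfrac12\sum_{2m<t\le3m}\min(z_t^2,2\kappa^2)-CH\ep^{-11}-\|\nu\|^2\ge m/(5\kappa).
\]
Lemma \ref{lem:two}, with vanishing second differences, gives $EW_{j,N}^2\le Cn\|\theta\|^2$. By (i), $n\|\theta\|^2\le CR_N/\ep$. Since $\|\nu\|=O_p(1/\ep)$, the last two sums in $M_{j,N}$ are $O_p(\ep^{-3/2})\sqrt{R_N}$. Together with \eqref{eq:U}, this gives
\begin{equation}\label{eq:M}
M_{j,N}^2\le O_p(1)\,\Upsilon_{j,N}R_N,\qquad E\,\Upsilon_{j,N}\le C\ep^{-3}.
\end{equation}
Let $d_{j,t}=A_t(\hat\theta_{j,t}-\theta_j)/\sigma_t$. As $\sigma_t^2\ge\ep R_{t-H}/n$, we obtain $d_{j,t}^2\le O_p(1)\Upsilon_{j,t-H}/(\ep^3n)$. Therefore $\|\delta\|^2=\sum_td_{0,t}^2=O_p(\ep^{-6})$ and $\sum_{j,t}d_{j,t}^2=O_p(H\ep^{-6})$.

\emph{Part (iii).} We have
\[
q_t-q_t^\circ=\sum_{j=1}^hd_{j,t-j}z_{t-j}-\sum_{j=1}^h\left(d_{j,t-j}+A_{t-j}\theta_j/\sigma_{t-j}\right)\nu_{t-j}.
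\]
The first sum consists of martingale differences, so by (L) its squares add up over $t$ to $O_p(H\ep^{-6})$. By Cauchy-Schwarz and Lemma \ref{lem:ls}(iii), the squares of the second add up to at most
\[
2H\max_t\nu_t^2\sum_{j,t}d_{j,t}^2+CH\ep^{-2}\|\nu\|^2=O_p(H\ep^{-4}).
\]
As $q-q^\circ$ is predictable, (L) transfers the bound to $\|\cdot\|_z$.

\emph{Part (iv).} We have $\|Y-\beta\hat z\|^2=\min_b\|Y-b\hat z\|^2+M_{0,n}^2/D_{0,n}$. The last term is $o_p(R_n)$ by \eqref{eq:M}. Lemma \ref{lem:ls}(i), applied to $y^+-bx$ for every $b$, bounds the minimum by $(1+\ep^5)^2R^{\LP}$.
\end{proof}

\begin{lem}[Real-time least squares]\label{lem:ls}
On the event in Assumption \ref{asn:g}, the following hold.
\begin{enumerate}[i)]
\item For every sequence $a$ and all $m<t,N\le n$, we have $(a_t-\Ft_ta)^2\le R_t(a)-R_{t-1}(a)$,
\[
\sum_{t\le N}J_t(\Ft_ta-\Fc_ta)^2\le\ep^{10}R_N(a),\qquad\sum_{t\le N}J_t(a_t-\Fc_ta)^2\le(1+\ep^5)^2R_N(a).
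\]
\item $\sum_tJ_t\ell_t\le4/\ep$, and $J_t=0$ for at most $4H\ep^{-11}$ dates in $[m+H,n]$.
\item $\max_{m\le t\le n}\|\Pi_tz\|^2=O_p(1/\ep)$, $\|\nu\|^2=O_p(\ep^{-2})$, $\max_t\nu_t^2=O_p(\ep^9/H)$, and $\hat v=m^{-1}\sum_{t\le m}v_t+o_p(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $b_t$ be the least squares coefficient of $a$ on $X$ over the first $t$ dates. For $m\le s<t$,
\[
R_t(a)=R_s(a)+(b_t-b_s)'\Gamma_s(b_t-b_s)+\sum_{s<i\le t}(a_i-X_i'b_t)^2.
\]
Taking $s=t-1$ gives the first claim. Taking $s=t-H$ gives $(\Ft_ta-\Fc_ta)^2\le\ell_t\{R_t(a)-R_{t-H}(a)\}$. The differences in braces sum to at most $HR_N(a)$, which gives the second claim. The third follows by the triangle inequality.

For (ii), let $L_t=\log\det\Gamma_t$, so that $L_n-L_m\le1/\ep$. At most $H/\ep$ dates $t\ge m+H$ have $L_t-L_{t-H}>1$. At the others $\Gamma_t\preceq3\Gamma_{t-H}$, so $\ell_t\le3X_t'\Gamma_t^{-1}X_t\le3(L_t-L_{t-1})$. Hence $\sum_{t=m+H}^n\min(\ell_t,1/H)\le4/\ep$, which implies both statements.

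For (iii), apply Lemma \ref{lem:sn} with $b_t=X_t$. For $t\ge m$ we have $V+\Gamma_t\preceq2\Gamma_t$, and $\log\{\det(V+\Gamma_n)/\det V\}\le d\log2+1/\ep\le2/\ep$. This gives the first bound. The others follow from $\nu_t^2\le J_t\ell_t\|\Pi_{t-H}z\|^2$ and $m\hat v=\sum_{t\le m}z_t^2-\|\Pi_mz\|^2$.
\end{proof}

The next lemma is a version of an argument of \citet{LW82}. It uses only that $z_t$ is a martingale difference with conditional variance at most $\kappa$.

\begin{lem}[Self-normalized sums]\label{lem:sn}
Let $b_t$ be predictable vectors that vanish for $t\le t_0$, and let $V_0$ be positive definite and $\G_{t_0}$-measurable. Put $V_t=V_0+\sum_{s\le t}b_sb_s'$, $S_t=\sum_{s\le t}b_sz_s$, $\Xi_t=S_t'V_t^{-1}S_t$, and $L_t=\log(\det V_t/\det V_0)$. Then $E\,\Xi_t\le\kappa EL_t$. For constants $L,M>0$,
\[
E[\Xi_t\one\{L_T\le L\}]\le\kappa L,\qquad P\big(\max_t\Xi_t>M,\ L_T\le L\big)\le\kappa L/M.
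\]
\end{lem}
\begin{proof}
We have $E[\Xi_t\mid\G_{t-1}]\le\Xi_{t-1}+\kappa b_t'V_t^{-1}b_t\le\Xi_{t-1}+\kappa(L_t-L_{t-1})$. This gives the first claim. Now set $b_t=0$ from the first date at which $L_t>L$, a predictable change. Then $\Xi_t+\kappa(L-L_t)$ is a nonnegative supermartingale that starts at $\kappa L$.
\end{proof}

The last lemma plays the role of the $L^2$ bound for anticipating stochastic integrals \citep{Nu06}, but it needs no smoothness with respect to the past.

\begin{lem}[Sums that depend on past and future]\label{lem:two}
Let $f_t$ be a square integrable function of $(z_{t+1},\dots,z_{t+h})$ and of $\G_{t-1}$-measurable variables. Let $\Delta_jf_t$ be $f_t$ minus its integral over $z_{t+j}$ alone. Then
\[
E\Big(\sum_tz_tf_t\Big)^2\le3\kappa\sum_t\Big\{Ef_t^2+\sum_{i\ne j}E(\Delta_i\Delta_jf_t)^2\Big\}.
\]
\end{lem}
\begin{proof}
Conditionally on $\G_{t-1}$, take the \citet{H48} decomposition $f_t=\sum_If_{t,I}$ over $I\subset\{t+1,\dots,t+h\}$. The term $f_{t,I}$ involves only those future shocks dated in $I$, and it integrates to zero over each of them. Let $f_t^{(r)}=\sum_{|I|=r}f_{t,I}$. The expression in braces equals $\sum_r\{1+r(r-1)\}E(f_t^{(r)})^2$.

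Let $s<t$ and $|I|=|I'|=r$. The set $I\cup\{t\}$ has $r+1$ elements, so it contains a date $i\ge t$ that is not in $I'$. The variable $z_sf_{s,I'}$ does not involve $z_i$, while $z_tf_{t,I}$ integrates to zero over $z_i$. The two are therefore orthogonal. It follows that $E(\sum_tz_tf_t^{(r)})^2\le\kappa\sum_tE(f_t^{(r)})^2$ for each $r$. Apply Cauchy-Schwarz over $r$, using $\sum_{r\ge0}\{1+r(r-1)\}^{-1}\le3$.
\end{proof}

\section{Comparison With Conventional Local Projections}

\subsection{Proof of Proposition \ref{prop:len}}\label{app:len}

\paragraph{Part (i).}
The maximum and the total variation of $t\mapsto\sigma_t^2$ are at most $\ep R_n/n+2\lambda\|e\|^2=O_p(\lambda R_n)$. The partial sums of $z_t^2-v$ are uniformly $O_p(\sqrt n)$. Summation by parts gives $\sum_t(z_t^2-v)\sigma_t^2=o_p(R_n)$. With Lemma \ref{lem:vol}(i) and $\max_t|\nu_t|=o_p(1)$, this implies $\sum_tA_t\hat z_t^2\sigma_t^2\le vR^{\LP}+o_p(R_n)$. By H\"older's inequality and Lemma \ref{lem:var}(iv),
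\[
\hat s^2=\frac{n\hat v}{D^2}\le n\hat v\,\frac{\sum_tA_t\hat z_t^2\sigma_t^2}{(\sum_tA_t\hat z_t^2)^3}\le\frac{R^{\LP}+o_p(R_n)}{n^2v}.
\]
The bound on the ratio follows from $\sum_t\hat u_t^2=nv+o_p(n)$.

\paragraph{Part (ii).}
Let $\mathcal F_t=\sigma(X_s,x_s,y_{s-1}:s\le t)$. The variables $J_t,A_t,\sigma_t,c_t$ are $\mathcal F_t$-measurable, while $e_t^\circ$ is independent of $\mathcal F_t$ and $\mathcal F_{t+H}$-measurable. So (H) and (L) apply with this filtration too.

We first bound $\|\Pi_te^\circ\|$. Set $X_t=0$ from the first date at which $\log\{\det(V+\Gamma_t)/\det V\}>2/\ep$. This changes nothing on the event $\mathcal E$ of Assumption \ref{asn:g}. Within each residue class of dates modulo $H$, the $e_t^\circ$ are martingale differences. Apply Lemma \ref{lem:sn} to each class with $V_0=V/H$. By concavity the $H$ log determinant ratios sum to at most $2H/\ep$. By Cauchy-Schwarz the $H$ statistics $\Xi_t$ sum to at least $S'(V+\Gamma_t)^{-1}S$, where $S=\sum_{s\le t}X_se_s^\circ$. Hence, for $t\ge m$,
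\[
E[\|\Pi_te^\circ\|^2\one_{\mathcal E}]\le4H\omega^2/\ep,\qquad\text{so}\qquad\sum_tJ_t(\Fc_te^\circ)^2=O_p(\ep^9n\omega^2).
\]
Since $R_t=R_t(e^\circ+\beta z)$, this bound, Lemma \ref{lem:ls}(iii), and (H) give $R_{3m}\ge m\omega^2$ w.p.a.1 and $R_n=O_p(n\omega^2)$. Thus we may assume that $a_t\equiv A_t\omega/\sigma_t\le1/\ep$.

We have $e_t/\sigma_t=a_t(e_t^\circ-\Fc_te^\circ)/\omega+\delta_t\hat z_t$ and $|\chi(s)-s|\le s^2/K$. Therefore
\[
\sum_t(\psi_t-a_te_t^\circ/\omega)^2=O_p(\ep^7n+\ep^{-6}+\ep^4n)=o_p(n).
\]
By (H) and Lemma \ref{lem:vol}(ii), $\sum_ta_t^2=\|\psi\|^2+o_p(n)\le n+o_p(n)$. Lemma \ref{lem:vol}(i) and $R^{\LP}\le\|e^\circ\|^2$ give $\sum_t\sigma_t^2\le\{n+o_p(n)\}\omega^2$. H\"older's inequality and Lemma \ref{lem:var}(iv) then give $\sum_ta_t\ge n-o_p(n)$. Hence $\sum_{t\le n}(a_t-1)^2=o_p(n)$, and $D=\{1+o_p(1)\}nv/\omega$. This proves the claim about $\hat s$.

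By Lemma \ref{lem:bal}, (H), and (L),
\[
\|c\|^2\le\psi'c+o_p(n)=\sum_ta_tc_te_t^\circ/\omega+o_p(n)=o_p(n).
\]
Thus $\|\phi-e^\circ/\omega\|=o_p(\sqrt n)$, and $Q_n=v\|\phi\|^2+2vB_n+o_p(n)=nv+o_p(n)$.

Finally, $w_t^\circ=e_t^\circ-\xi_t$ is $\G_{t-1}$-measurable, so $E\xi_t^2\le\omega^2$. We have $\eta_t-\xi_t/\omega=(a_t-1)\xi_t/\omega$. By (L) and Lemma \ref{lem:two}, both the norm of this sequence and its inner product with $z$ are $o_p(\sqrt n)$. Lemma \ref{lem:mart} then gives $\|\bar\phi-w^\circ/\omega\|=o_p(\sqrt n)$. This last sequence is predictable, so its inner product with $z$ is also $o_p(\sqrt n)$. Hence $D(\hat\beta-\beta)=z'e^\circ/\omega+o_p(\sqrt n)$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

Let $S=p+1$, let $L$ be the lag operator, and set $z_t=0$ for $t\le0$. For all $t$ define
\[
y_t=T^7s_t+(1-L)(1-L^S)^{-2}z_t,\qquad s_t=\one\{S\text{ divides }t\}-1/S.
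\]
Then $\beta_0=1$ and $y_t+y_{t-1}+\dots+y_{t-p}=z_t+g_t$, where $g_t=\sum_{i\ge1}z_{t-iS}$. If $M$ denotes the residual maker of the controls, the coefficient on $z_t$ is $1+z'Mg/z'Mz$.

Let $M_0$ remove the $S$ seasonal means, let $Z$ contain the $p$ lags of $z$, and let $P_Z$ project on the columns of $M_0Z$. Second moment calculations give, in Frobenius norm,
\begin{gather*}
\|Z'Z-TI\|^2=O_p(S^2T),\qquad\|(I-M_0)Z\|^2=O_p(S^2),\qquad\|(I-M_0)z\|^2=O_p(S),\\
\|Z'z\|^2=O_p(ST),\qquad\|g\|^2=O_p(T^2/S),\qquad\|Z'g\|^2=O_p(T^2).
\end{gather*}
The last bound holds because $\sum_tz_{t-j}g_t$ is a martingale for $j<S$. It follows that $Z'M_0Z=T\{I+o_p(1)\}$, $\|P_Zz\|^2=O_p(S)$, and $\|P_Zg\|^2=O_p(ST)$.

Divide the lags of $y$ by $T^7$. The matrix of controls then differs by $O_p(T^{-4})$ from the matrix with rows $(1,s_{t-1},\dots,s_{t-p},z_{t-1},\dots,z_{t-p})$. The first $S$ columns of this matrix span the seasonal dummies, each dummy being a combination with coefficients bounded by one. So its smallest singular value is at least of order $\sqrt{T/S^3}\to\infty$. Hence $M=M_0-P_Z+O_p(T^{-4})$, and the remainder is negligible in what follows.

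The variable $z'M_0g$ is a sum of $S$ independent terms, one per season. A season with $N$ observations contributes mean $-(N-1)/2$ and variance $O(N^2)$. Thus $z'M_0g=-T/2+o_p(T)$. Also $z'P_Zg=O_p(S\sqrt T)=o_p(T)$ and $z'Mz=T+o_p(T)$. So the coefficient converges to $1/2$.

Let $\hat\xi$ be the regression residual and $\|\cdot\|_4$ the $\ell^4$ norm. The bounds above and Gaussian fourth moments give $\|Mz\|_4=O_p(T^{1/4})$ and
\[
\|\hat\xi\|_4\le\|M_0g\|_4+\|P_Zg\|+O_p(T^{1/4})=O_p(T^{3/4}S^{-1/2}).
\]
The standard error is at most $\|Mz\|_4\|\hat\xi\|_4/z'Mz=O_p(S^{-1/2})$. \qed

\medskip
Adding independent $N(0,T^{-10})$ noise to $y_t$ affects none of these bounds. By Lemma \ref{lem:g} below, the example then satisfies all our assumptions if $\ep p^2\log T\to0$.

\section{Verification of Assumption \ref{asn:g}}\label{app:g}

\begin{lem}\label{lem:g}
Order the scalar entries of a vector time series by date, and in a fixed way within each date. Let $W_t=(X_t',y_{t+h})'$ consist of the constant 1 followed by distinct entries dated between $t-p$ and $t+h$, in this order, where $p\le d$. Suppose that, for a fixed $c_0>0$, every entry has second moment at most $T^{c_0}$, and every entry dated $t\ge1$ has a conditional density given the earlier entries that is bounded by $T^{c_0}$. If $\ep d^2\log T\to0$ and $H=o(\ep^{16}T)$, then Assumption \ref{asn:g} holds.
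\end{lem}
\begin{proof}
Form the square matrix with rows $W_{i(p+H)}'$, $i=1,\dots,d+1$. For large $T$ these indices are at most $m$. Different rows involve disjoint dates. Let $\mathcal D_i$ be the leading principal minor of order $i$, so $\mathcal D_1=1$. For $i\ge2$, $\mathcal D_i$ equals $\mathcal D_{i-1}$ times the $(i,i)$ entry, plus a function of earlier entries. The density bound shows that $|\mathcal D_i|\ge T^{-c_0-1}|\mathcal D_{i-1}|$ for all $i$ with probability at least $1-2d/T$.

By Markov's inequality, $\sum_{t\le n}\|W_t\|^2\le T^{c_0+3}$ w.p.a.1. On these events the smallest eigenvalue of $\sum_{t\le m}W_tW_t'$ is at least $\underline\lambda=T^{-(3c_0+5)d}$. Therefore $\Gamma_m\succeq V\equiv\underline\lambda I$ and $R_m\ge\underline\lambda$. Both $\log(\det\Gamma_n/\det V)$ and $\log(R_n/R_m)$ are then $O(d^2\log T)=o(1/\ep)$.
\end{proof}

\end{document}
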